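# Bounds on the Power-weighted Mean Nearest Neighbor Distance for Most k and Powers below the Dimension

Claude

*Autonomous unpublished manuscript*

We ask for how many values of k one point set can have a larger mean power-weighted k-th nearest neighbor distance than the uniform density predicts. Consider any norm on $\mathbb R^n$, any power $0<\alpha<n$ and any finite configuration in a fixed compact set of positive volume with a regular boundary. We show that an excess by a factor $1+\varepsilon$ occurs in at most $C\log(2/\varepsilon)$ dyadic ranges of k, where C depends neither on the configuration nor on its size. A corresponding bound holds for independent samples from an arbitrary distribution on the set. The logarithmic order cannot be improved in general, and the bound for configurations fails when $\alpha=n$.

Keywords: nearest neighbor distances, distribution-free bounds, packings, quantitative differentiation

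## 1. Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with open balls $B(x,r)$, and put $V=\lambda(B(0,1))$, where λ is the Lebesgue measure. Let $\mathcal C$ be a compact set of positive volume whose closed r-neighborhoods satisfy

$$\lambda(\mathcal C_r)\le\lambda(\mathcal C)+c_1r\qquad(r\le c_2)\tag{1.1}$$

for some $c_1,c_2>0$. Every convex body qualifies. Given points $X_1,\dots,X_M\in\mathcal C$, repetitions allowed, let $d_{i,k}$ be the distance from $X_i$ to its k-th nearest neighbor. We write $\beta=\alpha/n$ and study the ratio

$$\sigma_k=\Big(\frac{k\lambda(\mathcal C)}{VM}\Big)^{-\beta}\frac1M\sum_{i=1}^Md_{i,k}^\alpha,\qquad1\le k<M.$$

It compares $d_{i,k}$ with the radius of a ball that would hold k points at uniform density.

For independent samples from a sufficiently regular density q, Evans *et al.* (2002) proved in the Euclidean case that

$$M^\beta E[d_{i,k}^\alpha]\to V^{-\beta}\frac{\Gamma(k+\beta)}{\Gamma(k)}\int_{\mathcal C}q^{1-\beta}dx;\tag{1.2}$$

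see also Penrose & Yukich (2009). For $0<\alpha<n$ the integral is at most $\lambda(\mathcal C)^\beta$, which corresponds to $\sigma_k\approx1$ when k is large. For arbitrary configurations, Liitiäinen *et al.* (2008) obtained $\sigma_k\le2^\alpha+o(1)$ under (1.1). They pointed out the gap $2^\alpha$ and asked whether independence could reduce it.

At a prescribed k a gap is unavoidable: it suffices to put k points at each site of a dense packing. This configuration is tuned to one value of k, however. Our question is how many values a single configuration can exploit. Call an interval $[2^l,2^{l+1})$, $l\in\mathbb Z$, an *octave*.

**Theorem 1.1.** *Let $0<\alpha<n$. There is a constant C, depending only on the norm, α and $\mathcal C$, such that for every M, every configuration in $\mathcal C$ and every $0<\varepsilon\le1$, the set $\{k:\sigma_k>1+\varepsilon\}$ meets at most $C\log(2/\varepsilon)$ octaves.*

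There are about $\log_2M$ octaves in all. Thus $2^\alpha$ can be replaced by $1+\varepsilon$ in all but a bounded number of them. The exceptions depend on the configuration, but fixed weights remove them.

**Theorem 1.2.** *Let $0<\alpha<n$. There are $\gamma,C>0$, depending only on the norm, α and $\mathcal C$, such that every configuration in $\mathcal C$ satisfies*

$$\frac\gamma{K^\gamma}\sum_{k=1}^Kk^{\gamma-1}\sigma_k\le1+CK^{-\gamma}+C(K/M)^\gamma,\qquad1\le K<M.$$

Earlier distribution-free bounds rest on covering or packing at a given k. Besides Liitiäinen *et al.* (2008), see Kulkarni & Posner (1995), Györfi *et al.* (2002) and Biau & Devroye (2015). No bound valid for every configuration at a prescribed k can have leading constant one (Section 6). The moment bounds of Singh & Póczos (2016) and Gao *et al.* (2026) depend on lower bounds for the probabilities of small balls. Our probabilistic result needs no such assumption.

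**Theorem 1.3.** *Let $0<\alpha<n$ and $0<\varepsilon\le1$, and let the $X_i$ be independent with an arbitrary common distribution P on $\mathcal C$. Then*

$$E[d_{i,k}^\alpha]\le(1+\varepsilon)\Big(\frac{\lambda(\mathcal C)}V\Big)^\beta\frac{\Gamma(k+\beta)\Gamma(M)}{\Gamma(k)\Gamma(M+\beta)}$$

*for all $1\le k<M$ such that $k/M$ avoids a family of at most $C\log(2/\varepsilon)$ octaves. The family may depend on P and ε, but C depends only on the norm, α and $\mathcal C$.*

A bounded number of exceptions follows from a pigeonhole argument over scales, of the kind used in quantitative differentiation (Cheeger (2012)). The logarithm requires more. We show that an excess at one scale has to overcome a deficit accumulated at all coarser scales. This uses a quadratic estimate near the uniform density and a decomposition in the manner of Calderón & Zygmund (1952). We do not compute the constants.

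## 2. A Geometric Upper Bound

In Sections 2–5 we assume $0<\alpha<n$. The positive constants C and c may change from line to line. They depend only on the norm and α, and in Section 5 also on $\mathcal C$.

### (*a*) *Balls of Given Mass*

For a locally finite measure μ and $0<t<\mu(\mathbb R^n)$, set

$$R_\mu(x,t)=\sup\{s\ge0:\mu(B(x,s))\le t\},\qquad\rho_\mu(x,r)=\frac{R_\mu(x,Vr^n)}r.$$

This radius also underlies the distance to a measure of Chazal *et al.* (2011). It is 1-Lipschitz in x, and $\mu(B(x,R_\mu(x,t)))\le t$. We omit the arguments when they are clear.

Cubes are half-open and parallel to the axes. We write $\ell(Q)$ for the side of Q and $\mu_Q=\mu(Q)/\lambda(Q)$. The next lemma is the usual covering bound.

**Lemma 2.1.** *If $\Lambda r\le\ell(Q)$, then*

$$\int_Q\min(\rho_\mu,\Lambda)^\alpha d\mu\le C\mu_Q^{1-\beta}\lambda(Q).\tag{2.1}$$

*If $\mu(Q)>Vr^n$, then (2.1) holds with $\Lambda=\infty$, and for every $\Lambda>0$*

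$$\int_{Q\cap\{\rho_\mu>\Lambda\}}\rho_\mu^\alpha d\mu\le C\Lambda^{\alpha-n}\lambda(Q).\tag{2.2}$$

*Proof.* Divide Q into at most $C(1+\ell(Q)/(ur))^n$ cubes of diameter less than $ur$. Any of them that contains a point with $\rho_\mu>u$ has mass at most $Vr^n$. Hence

$$\mu\{x\in Q:\rho_\mu>u\}\le\min(\mu(Q),\,Cu^{-n}\lambda(Q))$$

as long as $ur$ is at most a fixed multiple of $\ell(Q)$. If $\mu(Q)>Vr^n$, then $R_\mu\le\operatorname{diam}Q$ on Q, so the estimate holds for all u. Integration against $\alpha u^{\alpha-1}du$ gives the claims. □

### (*b*) *A First Bound on the Number of Exceptions*

A dyadic cube of *level* j has side $2^{-j}$. A radius r is *at level* j if $2^{-j-1}\le r\le2^{-j+1}$. Fix an integer $j_0\ge2$ with $2^{nj_0}>2^{n+1}V$. If r is at level j, a dyadic cube of level at most $j-j_0$ with $\mu_Q\ge1/2$ then has mass greater than $Vr^n$.

**Lemma 2.2.** *For every $\delta>0$ there is a number N with the following property. Let Q be a dyadic cube of level i, and let μ satisfy $1/2\le\mu_Q\le2$. For all but at most N levels $j\ge i+j_0$, every r at level j satisfies*

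$$\int_Q\rho_\mu^\alpha d\mu\le\sum_{Q'}\mu_{Q'}^{1-\beta}\lambda(Q')+\delta\lambda(Q),$$

*where $Q'$ runs over the $2^n$ children of Q.*

*Proof.* By scaling, take $i=0$. Let $G_l=\sum_S\mu_S^{1-\beta}\lambda(S)$, summed over the subcubes of Q of level l. Concavity gives $2\ge G_0\ge G_1\ge\dots\ge0$.

We shall choose, in this order, Λ large, $\zeta<1/4$ small, an integer p large with $2^p\ge2\Lambda$, and κ small. Discard the levels $j\le p$ and those with $G_{j-p}-G_{j+p}>\kappa$. At most $p+4p/\kappa$ levels are discarded.

Let j be a remaining level. By (2.2), replacing $\rho_\mu$ with $\min(\rho_\mu,\Lambda)$ costs at most $C\Lambda^{\alpha-n}$. We split the cubes S of level $j-p$ into three classes.

The first class consists of those with $\mu_S\notin[\zeta,1/\zeta]$. By (2.1) they contribute at most $C(\zeta^{1-\beta}+\zeta^\beta)$.

The second consists of the remaining cubes that have a subcube $S'$ of level $j+p$ with $|\mu_{S'}/\mu_S-1|\ge\zeta$. By strict concavity and compactness, each contributes at least $\kappa'\lambda(S)$ to $G_{j-p}-G_{j+p}$, where $\kappa'=\kappa'(\zeta,p)>0$. Their total volume is thus at most $\kappa/\kappa'$. By (2.1) they contribute at most $C\zeta^{\beta-1}\kappa/\kappa'$ to the integral.

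For S in the third class, put $s=r((1-2\zeta)\mu_S)^{-1/n}$. The ratio $s/r$ is bounded above and below in terms of ζ. If p is large and $B(x,s)\subset S$, the cubes of level $j+p$ inside this ball have total mass greater than $Vr^n$. Hence $\rho_\mu(x,r)\le s/r$. For large p the other points of S have mass at most $\zeta\mu(S)$. This class therefore contributes at most

$$(1-2\zeta)^{-\beta}G_{j-p}+2\zeta\Lambda^\alpha.$$

Since $G_{j-p}\le G_1$, the parameters can be chosen so that the total is at most $G_1+\delta$. □

## 3. Nearly Uniform Densities

In this section and the next, measures are $\mathbb Z^n$-periodic and give mass one to $\mathbb T=[0,1)^n$. Densities are identified with measures. Define

$$T_\mu(r)=\int_{\mathbb T}\rho_\mu(x,r)^\alpha d\mu(x),$$

so that $T_\lambda=1$. For a density g with Fourier coefficients $\hat g(\xi)$, $\xi\in\mathbb Z^n$, put

$$a^2=\sum_{0<r|\xi|\le1}|\hat g(\xi)|^2,\qquad b^2=\sum_{\xi\ne0}\min\Big(r|\xi|,\frac1{r|\xi|}\Big)|\hat g(\xi)|^2,$$

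where $|\xi|$ is the Euclidean length. The quantity b measures fluctuations at scales near r, whereas a collects those at all coarser scales.

**Theorem 3.1.** *There is $\eta\in(0,1/2]$ such that the following holds whenever $|g-1|\le\eta$ and $r>0$. The function $R_g(\cdot,Vr^n)$ is $\frac12$-Lipschitz, $1/2\le\rho_g\le2$, and*

$$T_g(r)-1\le Cb^2-ca^2-c\int_{\mathbb T}(\rho_g-1)^2dx.$$

*Proof.* Write $f=g-1$ and $R=R_g(\cdot,Vr^n)$. Then

$$VR(x)^n+\int_{B(x,R(x))}f=Vr^n,\tag{3.1}$$

so $r/2\le R\le2r$. For $s\le2r$, the function $(x,s)\mapsto\int_{B(x,s)}f$ has Lipschitz constant at most $C\eta r^{n-1}$. By (3.1), R is $\frac12$-Lipschitz if η is small.

For $\|z\|\le1$, the map $\Phi_z(x)=x+R(x)z$ is therefore a bi-Lipschitz bijection of the torus. Its Jacobian is $1+z\cdot\nabla R\in[1/2,3/2]$. In particular, composition with $\Phi_z$ is bounded on $L^2$.

We use the Sobolev norms

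$$\|\varphi\|_{(s)}^2=\sum_\xi(1+r^2|\xi|^2)^s|\hat\varphi(\xi)|^2.$$

Keeping R fixed, associate with a polynomial p the linear operator

$$A_p\varphi(x)=\frac1V\int_{B(0,1)}p(z)\varphi(x+R(x)z)\,dz.$$

Only monomials of degree at most two will occur. For smooth φ, integration by parts in z expresses $A_p(r\partial_l\varphi)$ as $r/R$ times an integral of $\varphi\circ\Phi_z$ against a fixed finite signed measure on the closed unit ball. Hence

$$\|A_p\varphi\|_{(0)}+\|A_p(r\partial_l\varphi)\|_{(0)}\le C\|\varphi\|_{(0)}.\tag{3.2}$$

One can write $\varphi=\varphi_0+\sum_lr\partial_l\varphi_l$ with all $\|\varphi_l\|_{(0)}\le C\|\varphi\|_{(-1)}$. Thus $\|A_p\varphi\|_{(0)}\le C\|\varphi\|_{(-1)}$. Moreover,

$$\partial_lA_p\varphi=A_p\partial_l\varphi+\partial_lR\sum_mA_{pz_m}\partial_m\varphi,$$

so (3.2) also gives $\|A_p\varphi\|_{(1)}\le C\|\varphi\|_{(0)}$ for $p\in\{1,z_1,\dots,z_n\}$. For these p, interpolation between weighted $\ell^2$ spaces yields

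$$\|A_p\varphi\|_{(1/2)}\le C\|\varphi\|_{(-1/2)}.\tag{3.3}$$

By density this holds for all $\varphi\in L^2$.

Put $w=A_1f$ and $v=(A_{z_l}f)_{l=1}^n$. Equation (3.1) says that $\rho_g=(1+w)^{-1/n}$. Split $f=f_0+f_1$, where $f_0$ contains the frequencies with $r|\xi|\le1$. Then $\|f_0\|_{(0)}=a$ and $\|f_1\|_{(-1/2)}\le b$. The chain rule and the identity

$$f_0\circ\Phi_z-f_0=\int_0^1Rz\cdot(\nabla f_0)\circ\Phi_{uz}\,du$$

give $\|f_0\circ\Phi_z-f_0\|_{(1)}\le C\|r\nabla f_0\|_{(0)}\le Cb$. Averaging over the ball, on which z has mean zero, and applying (3.3) to $f_1$, we obtain

$$\|w-f_0\|_{(1/2)}+\|v\|_{(1/2)}+\|f-w\|_{(-1/2)}\le Cb.\tag{3.4}$$

Uniformly in r, the square $\|\varphi\|_{(1/2)}^2$ is comparable to

$$\|\varphi\|_{(0)}^2+r\int_{\mathbb R^n}\|\varphi(\cdot+h)-\varphi\|_{(0)}^2\,|h|^{-n-1}dh.$$

Since $|w|\le1/2$, both $\rho_g-1$ and $\rho_g^\alpha-1$ are Lipschitz functions of w that vanish at zero. Their $\|\cdot\|_{(1/2)}$-norms are therefore at most $C(a+b)$.

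Using $\int f=0$, we now write

$$T_g(r)-1=\int\big[(1+w)^{1-\beta}-1-(1-\beta)w\big]-\beta\int w+\int(\rho_g^\alpha-1)(f-w).$$

The first term is at most $-c\|w\|_{(0)}^2$. The last is at most $Cb(a+b)$ by (3.4) and duality. For the middle term, change variables by $\Phi_z$ in $\int f=0$ and average over z. This gives

$$\int w=-\int v\cdot\nabla R=-\int v\cdot r\nabla(\rho_g-1),$$

whose absolute value is at most $C\|v\|_{(1/2)}\|\rho_g-1\|_{(1/2)}\le Cb(a+b)$. Consequently

$$T_g(r)-1\le-c\|w\|_{(0)}^2+Cb(a+b).$$

Finally, $\|w\|_{(0)}^2\ge a^2/2-Cb^2$ and $|w|\ge c|\rho_g-1|$. The term $Cab$ is absorbed by Young's inequality. □

## 4. Arbitrary Measures

**Theorem 4.1.** *For every periodic μ with $\mu(\mathbb T)=1$ there are numbers $e_j\ge0$, $j\ge0$, whose partial sums $s_j=e_0+\dots+e_j$ are at most C, such that*

$$T_\mu(r)-1\le Ce_j-cs_j$$

*whenever $j\ge j_0$ and r is at level j.*

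*Proof.* The *stopping cubes* are the maximal dyadic cubes of nonnegative level that have a child $Q'$ with $|\mu_{Q'}-1|>\eta$. Any dyadic cube not strictly contained in a stopping cube has average in $[1-\eta,1+\eta]$. By dyadic differentiation, μ has a density in this interval outside the stopping cubes. Let g equal that density there, and let $g=\mu_Q$ on each stopping cube Q. Theorem 3.1 applies to g.

Sums over stopping cubes refer to those in $\mathbb T$, unless stated otherwise. Put $\theta=\min(\alpha,1/2)$ and

$$m_i=\sum_{\ell(Q)=2^{-i}}\lambda(Q)+\sum_{2^i\le|\xi|<2^{i+1}}|\hat g(\xi)|^2,\qquad\omega_j=\sum_{i\ge0}2^{-\theta|i-j|}m_i.$$

Then $\sum_im_i\le2$.

Fix r at level $j\ge j_0$. Call a stopping cube *large* if its level is at most $j-j_0$, and *small* otherwise. Let ν agree with g on the large cubes and with μ elsewhere. Every cube of level $j-j_0$ has ν-average in $[1/2,3/2]$. Hence there is a constant $C_0>2$ such that $\rho_\nu<C_0$ everywhere and $\rho_\mu<C_0$ outside the large cubes.

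*The large cubes.* Let Z be the set of points within distance $C_0r$ of the boundary of a large cube. Covering Z by cubes of level $j-j_0$ shows that

$$(\nu+\lambda)(Z\cap\mathbb T)\le C\sum_{Q\text{ large}}\frac r{\ell(Q)}\lambda(Q)\le C\omega_j.$$

Outside Z and the large cubes, $\rho_\mu=\rho_\nu$. On $Q\setminus Z$ with Q large, $\rho_\nu=\rho_g=\mu_Q^{-1/n}$. Therefore

$$T_\mu(r)-T_\nu(r)\le\sum_{Q\text{ large}}\Big(\int_Q\rho_\mu^\alpha d\mu-\mu_Q^{1-\beta}\lambda(Q)\Big)+C\omega_j.\tag{4.1}$$

Since $b^2\le C\omega_j$, Theorem 3.1 also gives, with a constant $c_0>0$,

$$T_g(r)-1\le C\omega_j-ca^2-c_0\sum_{Q\text{ large}}(\mu_Q-1)^2\lambda(Q).\tag{4.2}$$

*The small cubes.* We claim that

$$T_\nu(r)-T_g(r)\le C\omega_j.\tag{4.3}$$

The measures ν and g agree outside the small cubes and give the same mass to each of them. As $R_\nu$ is 1-Lipschitz and $\rho_\nu<C_0$, the oscillation of $\rho_\nu^\alpha$ on a small cube is at most $C(\ell(Q)/r)^\theta$. Thus $\int\rho_\nu^\alpha\,d(\nu-g)\le C\omega_j$. Because $\rho_g\ge1/2$, it remains to bound $\int_{\mathbb T}(\rho_\nu-\rho_g)_+dx$.

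Suppose that $\rho_\nu(x)>\rho_g(x)+h$, where $0<h<C_0$. The ball $B=B(x,R_g(x)+hr)$ then satisfies

$$\nu(B)\le Vr^n,\qquad g(B)\ge Vr^n+chr^n.$$

The difference comes from small cubes, in any period, that meet both B and its complement. Their total volume is at least $chr^n$. Summing over these cubes,

$$\sum_Q\min\Big(1,\frac{C\lambda(Q)}{hr^n}\Big)\ge1.$$

A cube Q with center $x_Q$ can occur in this sum only if

$$\big|\,\|x-x_Q\|-R_g(x)-hr\,\big|\le\operatorname{diam}Q.$$

Along each ray from $x_Q$, the expression inside the absolute value increases at rate at least $1/2$. All such x lie within distance $Cr$ of $x_Q$, so they form a set of volume at most $C\ell(Q)r^{n-1}$. Integrating in x and h, and using periodicity, we get

$$\begin{aligned}\int_{\mathbb T}(\rho_\nu-\rho_g)_+dx&\le C\sum_{Q\text{ small}}\ell(Q)r^{n-1}\int_0^{C_0}\min\Big(1,\frac{C\lambda(Q)}{hr^n}\Big)dh\\&\le C\sum_{Q\text{ small}}\frac{\ell(Q)}r\Big(1+\log_+\frac r{\ell(Q)}\Big)\lambda(Q)\le C\omega_j.\end{aligned}$$

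This proves (4.3).

*Adding the estimates.* By strict concavity, the quantity

$$\mu_Q^{1-\beta}-2^{-n}\sum_{Q'}\mu_{Q'}^{1-\beta}+c_0(\mu_Q-1)^2$$

is positive unless all children $Q'$ of Q have average one. By compactness, it is at least a constant $2\delta>0$ for every stopping cube.

Apply Lemma 2.2 with this δ, and let $J_Q$ be the set of exceptional levels of Q. It has at most C elements, all greater than the level of Q. If $j\notin J_Q$, a large cube Q contributes at most $-\delta\lambda(Q)$ to the sum of (4.1) and (4.2). If $j\in J_Q$, it contributes at most $C\lambda(Q)$, by Lemma 2.1. Define

$$e_j=\omega_j+\sum_{Q:\,j\in J_Q}\lambda(Q).$$

Adding (4.1)–(4.3) yields

$$T_\mu(r)-1\le Ce_j-c\sum_{i\le j-j_0}m_i.\tag{4.4}$$

Summation of the geometric series gives $\sum_je_j\le C$ and

$$s_j\le C\sum_{i\le j}m_i+C\sum_{i>j}2^{-\theta(i-j)}m_i\le C\sum_{i\le j-j_0}m_i+Ce_j.$$

Together with (4.4), this completes the proof. □

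## 5. The Boundary Effect

For a probability measure P on $\mathcal C$ and $0<t<1$, let

$$\tau(t)=\int\Big(\frac{VR_P(x,t)^n}{t\lambda(\mathcal C)}\Big)^\beta dP(x).$$

Translations and dilations leave τ unchanged. We may therefore assume that $\mathcal C\subset(0,1)^n$ and $\lambda(\mathcal C)\le V$. Define r by $Vr^n=t\lambda(\mathcal C)$, and define $j(t)\ge0$ by $2^{-j(t)-1}<r\le2^{-j(t)}$. Put $\theta_1=\min(\beta,n-\alpha)/(n+3)$.

**Theorem 5.1.** *There are numbers $e_j\ge0$, with partial sums $s_j\le C$, such that for all $0<t<1$*

$$\tau(t)-1\le Ce_j-cs_j+C2^{-\theta_1j},\qquad j=j(t).\tag{5.1}$$

*Proof.* Let $\mu_0=\lambda(\mathcal C)P$, so that $\lambda(\mathcal C)\tau(t)=\int\rho_{\mu_0}(x,r)^\alpha d\mu_0$. Add Lebesgue measure on $\mathbb T\setminus\mathcal C$ to $\mu_0$, and let μ be the periodic extension. Take the $e_j$ from Theorem 4.1. Since $R_P\le\operatorname{diam}\mathcal C$ on $\mathcal C$, the last term of (5.1) covers any bounded range of j. We may thus assume that r is small.

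Put $\Lambda=r^{-1/(n+3)}$ and $r'=r(1+1/\Lambda)^{1/n}$, which is at level j. Call $x\in\mathcal C$ *exposed* if

$$\lambda(B(x,\Lambda r)\setminus\mathcal C)>Vr^n/\Lambda.$$

If x is not exposed, then

$$\min(\rho_{\mu_0}(x,r),\Lambda)\le(r'/r)\,\rho_\mu(x,r').$$

In a grid of side $\Lambda r$, choose an exposed point from every cell that has one. The balls of radius $\Lambda r$ around these points have bounded overlap. By (1.1), the cells in question have total volume at most

$$C\Lambda^{n+1}\lambda(\mathcal C_{\Lambda r}\setminus\mathcal C)\le C/\Lambda.$$

By (2.1) and Hölder's inequality, they contribute at most $C\Lambda^{-\beta}$ to $\int\min(\rho_{\mu_0},\Lambda)^\alpha d\mu_0$. By (2.2), the truncation at Λ costs at most $C\Lambda^{\alpha-n}$.

Finally, $\rho_\mu(x,r')\ge1$ on $\mathbb T\setminus\mathcal C_{r'}$. Altogether,

$$\lambda(\mathcal C)\tau(t)\le(1+1/\Lambda)^\beta\big(T_\mu(r')-1+\lambda(\mathcal C_{r'})\big)+C\Lambda^{-\beta}+C\Lambda^{\alpha-n}.$$

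Theorem 4.1 and (1.1) now give (5.1). □

**Lemma 5.2.** *If $e_j\ge0$ have partial sums $s_j\le C$ and $0<\varepsilon\le1$, the right side of (5.1) exceeds ε for at most $C'\log(2/\varepsilon)$ values of j. Here $C'$ depends only on C, c and $\theta_1$.*

*Proof.* We may assume that $c<C$. Discard the $O(\log(2/\varepsilon))$ indices with $C2^{-\theta_1j}>\varepsilon/2$. Every remaining index in question satisfies $Ce_j>cs_j+\varepsilon/2$. Hence

$$s_j>\frac\varepsilon{2C},\qquad s_{j-1}\le\Big(1-\frac cC\Big)s_j.$$

Along these indices $s_j$ grows geometrically, while staying between $\varepsilon/(2C)$ and C. □

*Proof of Theorem 1.1.* If P is the empirical measure, then $R_P(X_i,k/M)=d_{i,k}$ and $\tau(k/M)=\sigma_k$. Each value of $j(k/M)$ corresponds to at most $n+1$ octaves of k. Apply Theorem 5.1 and Lemma 5.2. □

*Proof of Theorem 1.2.* Keep the same P. Let U have density proportional to $t^{\gamma-1}$ on $(0,K/M)$, and put $\pi_j=\Pr(j(U)=j)$. Then $\pi_i\le(1-2^{-n\gamma})\sum_{j\ge i}\pi_j$. For a sufficiently small $\gamma\le\theta_1/n$, it follows that

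$$\sum_j\pi_j(Ce_j-cs_j)=\sum_ie_i\Big(C\pi_i-c\sum_{j\ge i}\pi_j\Big)\le0.$$

Thus $E[\tau(U)]\le1+C(K/M)^\gamma$. For $k\le u<k+1$ we have $\tau(u/M)=(k/u)^\beta\sigma_k$, and $\sigma_k\le C$ by (5.1). Hence

$$k^{\gamma-1}\sigma_k\le\int_k^{k+1}u^{\gamma-1}\tau(u/M)\,du+Ck^{\gamma-2}.$$

Sum over $k<K$, bound the term $k=K$ by C, and multiply by $\gamma K^{-\gamma}$. □

*Proof of Theorem 1.3.* The function $R_P(x,\cdot)$ is a quantile function of $\|X_1-x\|$. Therefore $d_{i,k}$ has the law of $R_P(X_i,U_0)$, where $U_0\sim\mathrm{Beta}(k,M-k)$ is independent of $X_i$. It follows that

$$E[d_{i,k}^\alpha]=\Big(\frac{\lambda(\mathcal C)}V\Big)^\beta\frac{\Gamma(k+\beta)\Gamma(M)}{\Gamma(k)\Gamma(M+\beta)}\,E[\tau(U)],\qquad U\sim\mathrm{Beta}(k+\beta,M-k).\tag{5.2}$$

We have $E[U]\le2k/M$ and $E[1/U]\le M/(\beta k)$. With $j=j(k/M)$, Markov's inequality gives

$$\Pr(j(U)=i)\le C2^{-|i-j|},\qquad\Pr(j(U)\ge j-2)\ge1/2.$$

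Put $\tilde e_j=\sum_i2^{-|i-j|}e_i$, and set $s_l=0$ for $l<0$. Then (5.1) implies

$$E[\tau(U)]-1\le C\tilde e_j-cs_{j-2}+C2^{-\theta_1j}.$$

The partial sums $\tilde s_j$ of the new sequence satisfy $\tilde s_j\le C(s_{j-2}+\tilde e_j)$, and in particular they are bounded. After adjusting the constants, we may replace $s_{j-2}$ with $\tilde s_j$ in the last display. Lemma 5.2 applies to $(\tilde e_j)$, which does not depend on k or M. □

## 6. Sharpness of the Bounds

In this section $\mathcal C=[0,1]^n$. By the Minkowski–Hlawka theorem (Hlawka (1943)), the balls of any norm have a lattice packing of density at least $2^{1-n}$. Equivalently, there is a lattice $\mathcal L$ with minimum distance one and

$$\Theta:=V/\det\mathcal L\ge2.$$

### (*a*) *The Constant and the Number of Exceptions*

Any prescribed k can be exceptional. Place k points at each of the N sites of $h\mathcal L\cap\mathcal C$. Then $d_{i,k}\ge h$, and so $\sigma_k\ge(VNh^n)^\beta\to\Theta^\beta$ as $h\to0$.

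Next take the centers of the $M=m^n$ cells of a regular grid. A comparison of volumes gives $\sigma_k\ge1-O(k^{-1/n})$. The leading constant one in Theorems 1.1 and 1.2 therefore cannot be lowered. In the maximum norm, $k=(2l-1)^n$ gives $d_{i,k}\ge l/m$, so

$$\sigma_k\ge\Big(\frac{2l}{2l-1}\Big)^\alpha\ge1+\frac\alpha{2l}.$$

For small ε and large m, the values $l<\alpha/(2\varepsilon)$ produce at least $c\log(1/\varepsilon)$ exceptional octaves.

The order in Theorem 1.3 is attained in every norm by the uniform distribution. In that case $VR_P(x,t)^n\ge t$ everywhere, and $VR_P(x,t)^n\ge3t/2$ within distance $ct^{1/n}$ of a face. Hence $\tau(t)\ge1+ct^{1/n}$, and the last factor in (5.2) is at least $1+c(k/M)^{1/n}$.

### (*b*) *The Critical Power*

The geometric bound of Liitiäinen *et al.* (2008) includes $\alpha=n$. At this power, a fixed proportion of all octaves can be exceptional.

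**Theorem 6.1.** *Let $\alpha=n$ and $1<\Theta'<\Theta$. There is $c>0$ such that, for arbitrarily large M, some configuration of M points in $[0,1]^n$ has $\sigma_k>\Theta'$ for values of k in at least $c\log M$ octaves.*

*Proof.* Choose an integer $L\ge2$ and $0<\zeta<1$ with $\Theta(1-L^{-n})/(1+\zeta)>\Theta'$. Then choose an integer $H\ge(3L)^n(1+1/\zeta)$. For $j=1,\dots,J$, place $H^{J-j}$ points at every site of

$$S_j=(L^{-j}\mathcal L\setminus L^{1-j}\mathcal L)\cap\mathcal C.$$

The total number of points satisfies $M\le CH^J$.

The ball of radius $L^{-j}$ around a site of $S_j$ contains no other site of $S_1\cup\dots\cup S_j$. It contains at most $(3L)^{ln}$ sites of $S_{j+l}$. By the choice of H, it holds at most $k_j=\lfloor(1+\zeta)H^{J-j}\rfloor$ points. The points at its center therefore have $d_{i,k_j}\ge L^{-j}$, and

$$\sigma_{k_j}\ge\frac{V|S_j|L^{-jn}}{1+\zeta}.$$

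The right side tends to $\Theta(1-L^{-n})/(1+\zeta)$ as $j\to\infty$. So $\sigma_{k_j}>\Theta'$ for $j_1\le j\le J$, where $j_1$ does not depend on J. These $k_j$ lie in distinct octaves. □

## 7. Discussion

### (*a*) *Possible Improvements*

Lemma 2.2 uses compactness, and we have not tracked the dependence on the dimension. It would be useful to have explicit constants and to find the best exponent γ in Theorem 1.2. Another open point is how fast the constant in Theorem 1.1 must grow as α approaches n.

### (*b*) *Applications*

In leave-one-out nearest neighbor regression with a fixed design and a 1-Lipschitz regression function, the average squared bias is at most $M^{-1}\sum_id_{i,k}^2$. When $n\ge3$, Theorem 1.1 bounds this quantity by $1+\varepsilon$ times its value at uniform density, for every design in $\mathcal C$ and all k outside boundedly many octaves. Theorem 1.2 provides a randomized choice of k that achieves the same leading constant on average, without looking at the design.

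Both theorems also apply to the centers of hard spheres in $\mathcal C$, whatever their correlations. For powers below the dimension, they limit the number of scales at which order in such a system can raise the mean neighbor distance noticeably above the uniform value.

## 8. References

Biau, G. & Devroye, L. 2015 *Lectures on the Nearest Neighbor Method.* Springer.

Calderón, A. P. & Zygmund, A. 1952 On the existence of certain singular integrals. *Acta Math.* 88, 85-139.

Chazal, F. & Cohen-Steiner, D. & Mérigot, Q. 2011 Geometric inference for probability measures. *Found. Comput. Math.* 11, 733-751.

Cheeger, J. 2012 Quantitative differentiation: a general formulation. *Comm. Pure Appl. Math.* 65, 1641-1670.

Evans, D. & Jones, A. J. & Schmidt, W. M. 2002 Asymptotic moments of near neighbour distance distributions. *Proc. R. Soc. Lond. A* 458, 2839-2849.

Gao, Y. & Hou, Y. & Lin, Z. 2026 Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

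Györfi, L. & Kohler, M. & Krzyżak, A. & Walk, H. 2002 *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hlawka, E. 1943 Zur Geometrie der Zahlen. *Math. Z.* 49, 285-312.

Kulkarni, S. R. & Posner, S. E. 1995 Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* 41, 1028-1039.

Liitiäinen, E. & Lendasse, A. & Corona, F. 2008 Bounds on the mean power-weighted nearest neighbour distance. *Proc. R. Soc. A* 464, 2293-2301.

Penrose, M. D. & Yukich, J. E. 2009 Laws of large numbers and nearest neighbor distances. arXiv:0911.0331.

Singh, S. & Póczos, B. 2016 Analysis of k-nearest neighbor distances with application to entropy estimation. arXiv:1603.08578.
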